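\documentclass[aip,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Trees, series--parallel graphs and bridges: Three regimes of gain-independent linear stability in adaptive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local phase conditions guarantee the linear stability of an undirected adaptive network on every graph and for all positive gains of its nodes and edges. We ask what knowledge of the graph can add. For scalar coupling signals it adds nothing: on every connected graph, the non-strict phase condition is necessary to exclude growing modes at all gains.

For $d$-dimensional signals there are three regimes. Take a class of graphs closed under minors and under gluing along nodes and edges, and let each component cross-couple its channels with relative row sums at most $\eps$. The largest $\eps$ that excludes real unstable eigenvalues at all gains has order $1$ for forests, $1/\log d$ for series--parallel graphs, and $1/\sqrt d$ for every such class that contains $K_4$. For an arbitrary norm on the signals, this margin is of order one in the first regime, is the inverse UMD constant up to a universal factor in the second, and is governed by the distance to a Euclidean norm in the third. For diffusion with adaptive cross-coupling we also control oscillatory instabilities, with the same orders up to a factor $\log^2d$ in the middle regime.
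\end{abstract}

\maketitle

\textbf{A stability test that inspects one node or edge at a time is convenient, because it needs neither the wiring of the network nor the strength of its links. This paper measures the price of ignoring the wiring. When each link carries one signal, there is none. When each link carries many interacting signals, the price can be large, and it depends on two motifs: the loop and the Wheatstone bridge. Radial networks obey a local test that is false for meshed networks. Planar networks with nested bridges are already about as fragile as any network.}

\section{Introduction}
In an adaptive network the edges have dynamics of their own~\cite{berner}. Once nodes and edges differ from one another, the linearization no longer splits into the modes used by the master stability function~\cite{pecora}.

Kastendiek, Niehues, Delabays, Gross and Hellmann~\cite{source} addressed this with the theory of matrix phases~\cite{chen}. If the phases of all node and edge responses fit into a common half-plane, the network is stable for every graph and all positive gains. Related conditions cover the synchronization of diverse agents~\cite{wang}, directed edges~\cite{unified} and passivity multipliers~\cite{gorbunov}. All of them rest on a quadratic form on the space of signals.

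Less is known about necessity. Conditions that involve the topology exist for Hermitian Jacobians~\cite{do} and for lossless power grids~\cite{bacic}. Converse passivity theorems~\cite{khong} let the destabilizing environment be any passive system, so they do not distinguish between graphs. This leaves a basic question. Is the independence of the topology a property of these networks, or a limitation of the method?

We show that the answer depends on the dimension $d$ of the signals. Throughout, stability means the absence of exponentially growing modes, and it is required for all positive gains.
\begin{itemize}
\item For $d=1$, the non-strict phase condition is necessary and sufficient on each connected graph (Theorem~\ref{thm:scalar}).
\item On forests, scalar responses with a phase margin tolerate a fixed amount of cross-coupling between channels, in any norm and any dimension (Theorem~\ref{thm:tree}).
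\item Our main result, Theorem~\ref{thm:main}, sorts all graph classes closed under minors and gluing into three regimes, according to their margin against real unstable eigenvalues. For the maximum norm the margins have order $1$, $1/\log d$ and $1/\sqrt d$.
\end{itemize}
In the third regime the Euclidean test therefore has the optimal order, already on planar graphs. On forests, every test that is valid for all graphs loses a factor of order $\sqrt d$ or more. In particular, diagonal dominance~\cite{rosenbrock} of each component by a fixed factor is a valid principle for radial networks and fails for general ones. Non-Euclidean norms have been used before for networks with diagonal diffusion~\cite{aminzare}. Here each edge mixes the channels in its own way, which is what makes the graph matter.

Several ingredients are borrowed. Passing to minors by Hurwitz's theorem is standard for spanning tree polynomials~\cite{cosw}. The cycle space of diamond graphs was identified with alternate levels of the Haar system in Ref.~\onlinecite{dko}. Zigzag martingales and the good-$\lambda$ argument are taken from Burkholder's work~\cite{burk}. The main new steps are two lemmas. The first shows that the node terms cost only a universal factor, in every norm. The second turns amplification by a subnetwork into an unstable mode of a finite network.

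Section~\ref{sec:sketch} explains the mechanism, and Section~\ref{sec:tools} collects the tools. The main results are in Section~\ref{sec:main} and are applied in Section~\ref{sec:appl}. Three lemmas are proved in the appendices. Matrices are bold, $\C_+$ is the open right half-plane, and $C$ is a universal positive constant that may change from line to line.

\section{Topology and local stability: High-level sketch}
\label{sec:sketch}
Think of each node and edge as a conductor that maps a voltage $v\in\R^d$ to a current $c(\bm I+\bm K)v$. Here $c>0$ is arbitrary and $\|\bm K\|\le\eps$. Kirchhoff's laws turn the extra currents $\bm Kv$ back into voltages through an orthogonal projection $\bm\Pi$. A self-sustained mode satisfies
\begin{equation}
v=-\bm\Pi\bm Kv .
\end{equation}
In a Euclidean norm $\bm\Pi$ has gain one on every graph. This is why phase conditions do not see the topology. In other norms the graph reappears.

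On a tree, $\bm\Pi$ is the identity until the node terms are included. On a series--parallel graph, it keeps the differences across series splits and removes those across parallel splits. It is thus a martingale transform, whose gain in the maximum norm can reach order $\log d$. Nested bridges do more. They send $d$ overlapping signals to $d$ disjoint sets of edges, which gives gain of order $\sqrt d$.

A large gain alone is not an instability, because the amplified signal must return to where it started. We arrange this by substituting the amplifying network into its own edges.

\section{Graphs and normed spaces}
\label{sec:tools}

\subsection{Graph classes}
A \emph{minor} of a graph is obtained by deleting nodes and edges and contracting edges. We call a class $\mathcal C$ of finite simple graphs \emph{modular} if it contains a single edge, is closed under minors, and is closed under gluing two members along a node or an edge. Examples are forests, planar graphs, graphs of treewidth at most $k$, and all graphs.

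If a modular class omits the triangle, its members are forests. If it omits the complete graph $K_4$, its members are \emph{series--parallel}: each block arises from one edge by repeatedly replacing an edge with a series or a parallel pair~\cite{duffin}.

We use two theorems of Robertson and Seymour~\cite{rs}. Every minor-closed class is defined by finitely many forbidden minors. Every planar graph is a minor of all graphs of sufficiently large treewidth.

\subsection{Gradients, circulations and gadgets}
\paragraph{The projection:} Take a multigraph with oriented edges $l$ and conductances $c_l>0$. Write $\nabla x_l$ for the drop of a potential $x$ along $l$. The vectors $(\sqrt{c_l}\,\nabla x_l)$ are the \emph{gradients}. Their orthogonal complement consists of the vectors $(j_l/\sqrt{c_l})$, where $j$ is a \emph{circulation}, a current conserved at every node. Let $\bm\Pi$ be the orthogonal projection onto the gradients.

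For a normed space $X$, let $\ell^2(X)$ have the norm $(\sum_l\|v_l\|^2)^{1/2}$. We write $\|\bm\Pi\|_X$ for the norm of $\bm\Pi$ on this space.

\paragraph{Gadgets:} A \emph{gadget} $\Gamma$ is a connected network with two terminals and effective conductance one, in which a unit terminal voltage produces a nonzero drop $\delta_l$ on every edge. Orient the edges so that $\delta_l>0$. The powers $\nu_l=c_l\delta_l^2$ form a probability measure, with expectation $\E$. Set
\begin{equation}
Pf=\nu^{-1/2}\,\bm\Pi(\nu^{1/2}f).
\end{equation}
This is an orthogonal projection in $L^2(\nu)$ that fixes the constants, so $\E Pf=\E f$.

A function $v$ is in the range of $P$ exactly when the $\delta_lv(l)$ are the drops of a potential. The terminal voltage is then $\E v$. For a constant $J$, the function $i-J$ is in the kernel of $P$ exactly when $c_l\delta_li(l)$ is a flow of total current $J$ between the terminals. The \emph{amplification} of $\Gamma$ in $X$ is
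\begin{equation}
\gamma(\Gamma)=\max\{\E\|Pf\|:\ \E f=0,\ \max_l\|f(l)\|\le1\}.
\end{equation}

\begin{lem}[Nesting]
\label{lem:nest}
Replace each edge $l$ of $\Gamma$ by a gadget $\Gamma_l$ with conductances multiplied by $c_l$. The result is a gadget in which edge $k$ of $\Gamma_l$ has measure $\nu_l$ times its measure in $\Gamma_l$. If each $f_l$ has mean zero on $\Gamma_l$, its projection maps
\begin{equation}
f(l)+f_l(k)\ \longmapsto\ Pf(l)+P_lf_l(k).
\end{equation}
\end{lem}
\begin{proof}
The effective conductances are unchanged, which gives the measure. A potential on $\Gamma$ extends harmonically into each $\Gamma_l$, and a circulation on $\Gamma$ can be routed through $\Gamma_l$ by its unit current. So functions of $l$ in the range or kernel of $P$ stay in the range or kernel. A mean-zero function in the range of $P_l$ comes from a potential with equal terminal values, which extends by a constant. A circulation in $\Gamma_l$ is a circulation of the whole network.
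\end{proof}

For a series pair $P$ is the identity, and for a parallel pair $P=\E$. Split the edge set of a series--parallel gadget one pair at a time, and let $D_jf$ be the martingale differences of the resulting filtration. Lemma~\ref{lem:nest} gives
\begin{equation}
\label{eq:mart}
Pf=\E f+\sum_{j\ \mathrm{series}}D_jf .
\end{equation}

\subsection{Constants of a normed space}
Let $X=(\R^d,\|\cdot\|)$, with dual $X^*$.

\paragraph{Euclidean distance:} $\Delta(X)$ is the least $\Delta$ such that some Euclidean norm satisfies $\|x\|_H\le\|x\|\le\Delta\|x\|_H$.

\paragraph{UMD constant:} $\beta(X)$ is the least $\beta$ such that
\begin{equation}
\Big\|\sum\pm D_j\Big\|_{L^2(X)}\le\beta\,\Big\|\sum D_j\Big\|_{L^2(X)}
\end{equation}
for all signs and all finite martingale d'ifference sequences. Dyadic martingales suffice in this definition. For $q\ge2$ we have $\beta(\ell^q_d)\le Cq$, by Burkholder's inequality and a change of exponent (Ref.~\onlinecite{hnvw}, Chap.~4). Taking $q$ of order $\log d$ gives $\beta(\ell^\infty_d)\le C\log d$ for $d\ge2$.

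\paragraph{Cotype:} $C_2(X)$ is the least constant such that $\sum\|x_j\|^2\le C_2(X)^2\,\E\|\sum r_jx_j\|^2$, where the $r_j$ are independent random signs. Theorems of Kwapie\'n~\cite{kwapien} and Pisier~\cite{pisier80} give
\begin{equation}
\label{eq:kp}
\Delta(X)\le C\,C_2(X)\,C_2(X^*)\log(2\Delta(X)).
\end{equation}

\paragraph{Regular extension:} Let $T$ map a subspace of a finite-dimensional $\ell^2$ into another $\ell^2$. Suppose that $T$ has norm at most $a$ on $\ell^\infty_k$-valued vectors, for every $k$. A theorem of Pisier~\cite{pisier94} extends $T$ to a matrix $\tilde{\bm T}$ whose entrywise absolute value has spectral norm at most $a$. Then $\tilde{\bm T}$ and its transpose have norm at most $a$ on every $\ell^2(X)$.

\section{Stability of adaptive networks for all gains}
\label{sec:main}

\subsection{Adaptive networks as grounded circuits}
Let $G$ be a simple graph with $N$ nodes and signed incidence matrix $\bm B$. We use the linearization of Ref.~\onlinecite{source}. Node $n$ maps its net input to its output $x_n\in\R^d$ by a transfer matrix $\bm T_n(s)$. Edge $l=(n,m)$ maps $x_n-x_m$ to a flux by $\bm T_l(s)$, which includes its adaptation.

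The \emph{admittances} are $\bm M_n=\bm T_n^{-1}$ and $\bm M_l=\bm T_l$. We assume that they are real-rational and have no poles in $\C_+$. Each one is multiplied by a gain $k>0$.

Add a ground vertex to $G$, and regard node $n$ as an edge from $n$ to the ground. The edges $e$ of this graph $\widehat G$ are the \emph{components} of the network. Let $b_e$ be the $n$th unit vector for node $n$, and the $l$th column of $\bm B$ for edge $l$. Modes proportional to $\exp(st)$ are kernel vectors of
\begin{equation}
\bm A(s)=\sum_ek_e\,b_eb_e^\top\otimes\bm M_e(s).
\end{equation}
We call the network \emph{stable} if $\det\bm A(s)\neq0$ on $\C_+$. Neutral modes, such as a common phase shift, are allowed. If no component has hidden unstable modes, stability means that the Jacobian has no eigenvalue in $\C_+$.

\subsection{Scalar signals and graph minors}
\begin{theorem}[Exactness of the Phase Condition]
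\label{thm:scalar}
Let $d=1$, let $G$ be connected with $N\ge2$, and let no $M_e$ vanish identically. The network is stable for all gains if and only if\\
i) the $M_e$ have no zeros in $\C_+$ and have a common sign on the positive real axis, and\\
ii) their continuous phases $\phi_e$, chosen equal on that axis, satisfy
\begin{equation}
\label{eq:phase}
\max_e\phi_e(i\omega)-\min_e\phi_e(i\omega)\le\pi
\end{equation}
whenever $i\omega$ is not a zero or pole of a component.
\end{theorem}

\textit{Remark:} The phase of $T_n$ is $-\phi_n$. So \eqref{eq:phase} combines, in non-strict form, the four inequalities of the block small phase theorem in Ref.~\onlinecite{source}. It is necessary even for two components that are far apart.

\begin{proof}
Assume i) and ii). Each difference $\phi_e-\phi_f$ is bounded and harmonic on $\C_+$ and vanishes on the real axis. By the maximum principle its modulus is less than $\pi$. The $M_e(s)$ therefore lie in an open half-plane, and $x^\dagger\bm A(s)x=\sum k_eM_e(s)|b_e^\top x|^2\ne0$ for $x\ne0$.

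Conversely, assume stability for all gains. By the matrix-tree theorem, $\det\bm A$ is the sum of $\prod_{e\in T}k_eM_e$ over the spanning trees $T$ of $\widehat G$. Since $\widehat G$ is 2-connected, any two components $e,f$ lie on a common cycle. Hence there is a set $S$ for which $S\cup\{e\}$ and $S\cup\{f\}$ are both spanning trees. Use gain $t$ on $S$ and gain $1/t$ outside $S\cup\{e,f\}$. As $t\to\infty$,
\begin{equation}
\label{eq:limit}
t^{-|S|}\det\bm A\to(k_eM_e+k_fM_f)\prod_{g\in S}M_g
\end{equation}
locally uniformly on $\C_+$.

Fix $s_1>0$ at which no $M_g$ vanishes. The sign of $\det\bm A(s_1)$ cannot depend on the gains, so $M_e(s_1)$ and $M_f(s_1)$ have the same sign. The limit \eqref{eq:limit} is thus not identically zero, and by Hurwitz's theorem it has no zeros in $\C_+$. Letting $k_f\to0$ shows in the same way that $M_e$ has none. Finally, $M_e/M_f$ omits the negative real axis and is positive at $s_1$. So $|\phi_e-\phi_f|<\pi$ on $\C_+$, which gives i) and ii).
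\end{proof}

Part of this argument survives for $d>1$. A \emph{library} is a set of node admittances together with a set of edge admittances. Call $G$ \emph{safe} if every network on $G$ built from the library is stable for all gains.

\begin{pro}[Forbidden Minors]
\label{pro:minor}
Suppose that $\det\bm A\not\equiv0$ for every network built from the library, and that some edge admittance $\bm M$ has $\det\bm M\not\equiv0$. Then every minor of a safe graph is safe. Hence the safe graphs are defined by finitely many forbidden minors.
\end{pro}
\begin{proof}
Let $H$ arise from $G$ by one operation, and let $H$ carry an unstable network. Restoring an isolated node keeps the instability. To restore a deleted edge, give it gain $1/t$, so that $\det\bm A_G\to\det\bm A_H$.

To undo the contraction of $l=(n,m)$, put $\bm M$ on $l$ with gain $t$. Put the component of the merged node on $n$, and use gain $1/t$ on $m$ and on surplus parallel edges. In the variables $x_n$ and $x_m-x_n$, the diagonal block of the latter is $t\bm M+O(1)$. Hence $t^{-d}\det\bm A_G\to\det\bm M\det\bm A_H$.

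In both cases Hurwitz's theorem gives a zero of $\det\bm A_G$ in $\C_+$ for large $t$.
\end{proof}

The first hypothesis holds whenever the $\bm T_n$ are strictly proper and the $\bm T_l$ are proper, because the nodes then dominate as $s\to\infty$.

\subsection{A local condition for forests}
\begin{theorem}[Phase Condition in an Arbitrary Norm]
\label{thm:tree}
Fix any norm on $\C^d$. Suppose that for each $s\in\C_+$ there are $\sigma\in(0,1]$, an invertible matrix $\bm Q$ and numbers $m_e$ with $\Re m_e\ge\sigma|m_e|>0$, such that
\begin{equation}
\|\bm Q\bm M_e(s)-m_e\bm I\|\le\frac{\sigma^2}{11}\,\Re m_e
\end{equation}
for all components, in the operator norm. If $G$ is a forest, the network is stable for all gains.
\end{theorem}
\begin{proof}
Absorb $\bm Q$ and the gains into the $\bm M_e$, and put $\eps=\sigma^2/11$. Root each tree and eliminate its nodes, starting from the leaves. We show that each subtree has an effective admittance
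\begin{equation}
\label{eq:inv}
\bm Y=y\bm I+\bm D,\qquad \Re y>0,\quad\|\bm D\|\le3\eps\,\Re y .
\end{equation}
Such matrices are invertible. They include the node admittances and are closed under addition. It remains to treat a series connection of $\bm Y$ with an edge $\bm W=c\bm I+\bm E$, where $\|\bm E\|\le\eps\Re c$ and $\Re c\ge\sigma|c|$.

The pivot $\bm W+\bm Y$ is invertible, and its inverse has norm at most $1/((1-3\eps)\Re c)$. Put $t=y/(c+y)$, $u=c/(c+y)$ and $\bm F=t\bm W-u\bm Y=t\bm E-u\bm D$. Since $\bm F=\bm W-u(\bm W+\bm Y)$, the new admittance is
\begin{align}
\bm Y'&=\bm W-\bm W(\bm W+\bm Y)^{-1}\bm W\nonumber\\
&=t^2\bm W+u^2\bm Y-\bm F(\bm W+\bm Y)^{-1}\bm F .
\end{align}
The scalar $y'=tc=uy$ equals both $t^2c+u^2y$ and $|t|^2c+|u|^2y$. Moreover $\|\bm F\|\le4\eps|t||c|$, so the last term has norm at most
\begin{equation}
\frac{16\eps^2}{\sigma^2(1-3\eps)}\,|t|^2\Re c\le2\eps|t|^2\Re c .
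\end{equation}
Therefore $\|\bm Y'-y'\bm I\|\le3\eps(|t|^2\Re c+|u|^2\Re y)=3\eps\Re y'$. This is \eqref{eq:inv}. All pivots are invertible, and so is $\bm A(s)$.
\end{proof}

\subsection{The three regimes}
Consider scalar responses $m_e(s)$ that are positive for $s>0$. Up to a common sign, this holds whenever they satisfy Theorem~\ref{thm:scalar}. Give each component $d$ channels with a relative cross-coupling,
\begin{equation}
\bm M_e(s)=m_e(s)\,(\bm I+\bm K_e(s)).
\end{equation}
At a real $s>0$, the numbers $c_e=k_em_e(s)$ are arbitrary conductances. The \emph{margin} $\eps_0(\mathcal C,X)$ is the infimum of all $\eps$ for which
\begin{equation}
\label{eq:static}
\sum_ec_e\,b_eb_e^\top\otimes(\bm I+\bm K_e)
\end{equation}
is singular for some $G\in\mathcal C$, some $c_e>0$, and some real $\bm K_e$ of operator norm at most $\eps$ on $X$. Below the margin, no network in the class has a real unstable eigenvalue. Above it, suitable gains and constant cross-couplings produce one. For $X=\ell^\infty_d$, the operator norm is the largest absolute row sum.

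\begin{theorem}[Three Regimes]
\label{thm:main}
Let $\mathcal C$ be modular, let $X$ be a normed space of dimension $d\ge2$, and write $\eps_0=\eps_0(\mathcal C,X)$.\\
i) If $\mathcal C$ omits the triangle, then $1/9\le\eps_0\le1$.\\
ii) If $\mathcal C$ contains the triangle but not $K_4$, then
\begin{equation}
\frac1{9\beta(X)}\le\eps_0\le\frac C{\beta(X)} .
\end{equation}
iii) If $\mathcal C$ contains $K_4$, then
\begin{equation}
\frac1{\Delta(X)}\le\eps_0\le C\sqrt{\frac{\log(2\Delta(X))}{\Delta(X)}} .
\end{equation}
For $X=\ell^q_d$, the margin in case iii) is $d^{-|1/2-1/q|}$ up to a universal factor. For $X=\ell^\infty_d$, the three margins are, up to universal factors,
\begin{equation}
1,\qquad\frac1{\log d},\qquad\frac1{\sqrt d}.
\end{equation}
All upper bounds remain valid if the nodes are unperturbed and their gains are fixed.
\end{theorem}

\textit{Remark:} For a family of norms in growing dimension, the margin thus stays bounded away from zero always in case i), exactly for uniformly UMD norms in case ii), and exactly for uniformly Euclidean norms in case iii). The networks used in case iii) are planar and have treewidth at most three.

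\begin{proof}
\emph{Lower bounds.} We may take $G$ connected. Let $\widehat{\bm\Pi}$ be the projection of $\widehat G$. A kernel vector $x$ of \eqref{eq:static} gives a nonzero gradient $v_e=\sqrt{c_e}\,b_e^\top x$, for which $((\bm I+\bm K_e)v_e)$ is orthogonal to all gradients. Hence $v=-\widehat{\bm\Pi}\bm Kv$, and
\begin{equation}
\eps\,\|\widehat{\bm\Pi}\|_X\ge1 .
\end{equation}
On every graph $\|\widehat{\bm\Pi}\|_X\le\Delta(X)$, which settles iii).

By Lemma~\ref{lem:ground}, $\|\widehat{\bm\Pi}\|_X\le9\|\bm\Pi^\circ\|_X$, where $\bm\Pi^\circ$ belongs to $G$ with one pendant edge and modified conductances. In case i), $\bm\Pi^\circ=\bm I$. In case ii), $\bm\Pi^\circ$ is the direct sum of the projections of the blocks. By \eqref{eq:mart}, each is the average of the identity and a martingale transform with signs $\pm1$. So $\|\bm\Pi^\circ\|_X\le\beta(X)$.

\emph{Upper bounds.} An $\eps$-\emph{witness} is a connected network with an $X$-valued potential $x$ and circulation $j$ such that, on every edge,
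\begin{equation}
\label{eq:witness}
\nabla x_l\ne0,\qquad\|j_l-c_l\nabla x_l\|\le\eps c_l\|\nabla x_l\| .
\end{equation}
Subdividing edges preserves \eqref{eq:witness}, so we may take the graph simple.

A witness gives a singular matrix \eqref{eq:static} for each $\eps'>\eps$ and any given node conductances $c_n$. Shift $x$ so that $\sum c_nx_n=0$, and choose a flow $j'$ with net outflow $-c_nx_n$ at each node. For large $t$, the current $j+j'/t$ satisfies \eqref{eq:witness} with $\eps'$. By the Hahn--Banach theorem there are matrices $\bm K_l$ of norm at most $\eps'$ with
\begin{equation}
c_l(\bm I+\bm K_l)\nabla x_l=j_l+j'_l/t .
\end{equation}
Then $x$ is a kernel vector for edge conductances $tc_l$ and $\bm K_n=0$.

A single edge with $j=0$ is a $1$-witness, which settles i). Lemma~\ref{lem:feedback} builds a $36/(\gamma-3)$-witness from any gadget of amplification $\gamma>3$, by nesting and one parallel connection. Together these give
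\begin{equation}
\label{eq:gamma}
\eps_0\le\frac{40}{1+\gamma},
\end{equation}
provided that the resulting graph is in $\mathcal C$.

To check this, keep each replaced edge as an auxiliary edge. Replacing it by a series pair glues on a triangle, replacing it by a Wheatstone bridge glues on a $K_4$, and a parallel pair adds no node. So nested series--parallel gadgets yield graphs in $\mathcal C$ in case ii), and nested bridges do so in case iii).

Lemma~\ref{lem:gadgets} and \eqref{eq:gamma} now give $\eps_0\le C/\beta(X)$ in case ii) and $\eps_0\le C/C_2(X)$ in case iii). Transposing \eqref{eq:static} shows that $X$ and $X^*$ have the same margin, also with unperturbed nodes. Thus $\eps_0^2\le C/(C_2(X)C_2(X^*))$ in case iii), and \eqref{eq:kp} gives the stated bound. For $q\ge2$ we have
\begin{equation}
\Delta(\ell^q_d)\le d^{1/2-1/q}\le C_2(\ell^q_d),
\end{equation}
and $q<2$ follows by duality.

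\emph{The maximum norm in case ii).} The lower bound follows from $\beta(\ell^\infty_d)\le C\log d$. For the upper bound, put $L=\lfloor\log_2d\rfloor$. Nest $L$ levels of equal pairs, in series at odd levels and in parallel at even levels. Index both the edges $\omega$ and $2^L$ of the channels $\tau$ by $\{\pm1\}^L$. Let $D_j^\tau(\omega)=\tau_j\omega_j$ if $\omega$ and $\tau$ agree before position $j$, and zero otherwise. Set
\begin{equation}
v^\tau=\sum_{j\ \mathrm{odd}}D_j^\tau,\qquad i^\tau=\sum_{j\ \mathrm{even}}D_j^\tau .
\end{equation}
By \eqref{eq:mart}, $v$ comes from a potential and $i$ from a circulation. Each sequence $(D_j^\tau(\omega))_j$ consists of ones, then at most one $-1$, then zeros. So $|v^\tau-i^\tau|\le2$ everywhere, while $v^\omega(\omega)\ge L/2$. This is a $4/L$-witness.
\end{proof}

\section{Stability of example systems}
\label{sec:appl}

\subsection{Kuramoto-type models}
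In the adaptive Kuramoto model of Refs.~\onlinecite{source,do}, an edge with phase difference $\vartheta_l$ and decay rate $a_l>0$ has admittance
\begin{equation}
M_l(s)=\frac{s\cos^2\vartheta_l+a_l\cos2\vartheta_l}{a_l(s+a_l)},
\end{equation}
and $M_n=s$. Let the gains vary, with the natural frequencies adjusted to keep the state locked. By Theorem~\ref{thm:scalar}, on any connected graph the state is stable for all gains exactly when $\cos2\vartheta_l\ge0$ on every edge. This identifies the sense in which the $\pi/4$ rule of Ref.~\onlinecite{source} is exact. For fixed gains, the stability problem is that of the classical Kuramoto model with doubled angles~\cite{bronski}.

Now suppose that one node has inertia, $M_n=s^2+gs$, and one edge responds with a lag, $M_l=1/(1+\tau s)$, where $g,\tau>0$. Their phases differ by more than $\pi$ when $\omega^2>g/\tau$. Any connected network containing both is therefore unstable for some gains.

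\subsection{Diffusion with adaptive cross-coupling}
Let $d$ species or layers evolve according to
\begin{equation}
\label{eq:diff}
k_n\dot x_n=-\sum_{l=(n,m)}k_l\big(\bm I+\bm K_l(s)\big)(x_n-x_m),
\end{equation}
where the sum runs over the edges at $n$. Each $\bm K_l$ is a proper, stable, real-rational transfer matrix with absolute row sums at most $\eps$ on the imaginary axis. The same bound then holds on $\C_+$. Let $\eps_*$ be the supremum of all $\eps$ for which every such network on a graph of a given class is stable for all gains. Oscillatory instabilities are now included.

\begin{pro}
\label{pro:diff}
Let $d\ge2$. For forests, $1/32\le\eps_*\le1$. For series--parallel graphs,
\begin{equation}
\frac1{C\log^3d}\le\eps_*\le\frac4{\lfloor\log_2d\rfloor}.
\end{equation}
For every modular class containing $K_4$, and for every class of unbounded treewidth, modular or not,
\begin{equation}
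\frac1{\sqrt{2d}}\le\eps_*\le\frac C{\sqrt d}.
\end{equation}
\end{pro}
\begin{proof}
The upper bounds for modular classes come from the witnesses in the proof of Theorem~\ref{thm:main}, taken at $s=1$. These are planar, so they are minors of every graph of large treewidth. Proposition~\ref{pro:minor} transfers the instability to such graphs.

For the lower bounds, fix $s\in\C_+$ and multiply all admittances by $\exp(-\tfrac i2\arg s)$. The scalar parts then have phases in $[-\pi/4,\pi/4]$. On forests, Theorem~\ref{thm:tree} applies with $\sigma=1/\sqrt2$, since $\sigma^3/11>1/32$. On any graph, the spectral norm of $\bm K_l$ is at most $\eps\sqrt d$. If this is below $1/\sqrt2$, all components have positive definite Hermitian part, and $\bm A(s)$ is invertible.

For series--parallel graphs, put $\bm Z=\mathrm{diag}(k_n)$, $\bm D=\mathrm{diag}(\sqrt{k_l})\bm B^\top$ and $\bm R_s=(s\bm Z+\bm D^\top\bm D)^{-1}$. An unstable mode gives $v=\bm Dx\neq0$ with $v=-\bm D\bm R_s\bm D^\top\bm Kv$. It suffices to bound $\bm D\bm R_s\bm D^\top$ by $Cq^3$ on complex $\ell^2(\ell^q_d)$, where $q=\max(4,\log d)$. With $r=|s|$,
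\begin{equation}
\bm R_s=\bm R_r+(r-s)\bm R_r\bm Z\bm R_r+(r-s)^2\bm R_r\bm Z\bm R_s\bm Z\bm R_r .
\end{equation}
The matrices $\bm D\bm R_r\bm D^\top$, $\sqrt r\,\bm D\bm R_r\bm Z^{1/2}$ and the transpose of the latter are blocks of $\widehat{\bm\Pi}$ for node conductances $rk_n$. The proof of Theorem~\ref{thm:main} bounds them by $Cq$. The remaining factor is
\begin{equation}
r\bm Z^{1/2}\bm R_s\bm Z^{1/2}=r(s+\bm H)^{-1},
\end{equation}
where $\bm H=\bm Z^{-1/2}\bm D^\top\bm D\bm Z^{-1/2}$.

For $z\ge0$, the matrix $\exp(-z\bm H)$ has nonnegative entries and spectral norm at most one, so it is a contraction on $\ell^2(\ell^\infty_d)$. For $\Re z\ge0$ it is a contraction on $\ell^2(\ell^2_d)$. By Stein's interpolation theorem~\cite{stein}, it is a contraction on $\ell^2(\ell^q_d)$ along the rays $\arg z=\pm\pi/q$. On one of these rays $\Re(sz)\ge r|z|\sin(\pi/q)$. Integrating $\exp(-z(s+\bm H))$ along it gives $\|r(s+\bm H)^{-1}\|\le1/\sin(\pi/q)\le q$.
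\end{proof}

\section{Discussion}
For scalar signals and free gains, the phase condition is exact on every connected graph. For higher-dimensional signals, the graph decides which norms can replace the Euclidean one. Forests admit all norms, series--parallel graphs admit the UMD norms, and nested bridges force a return to Euclidean geometry. By Proposition~\ref{pro:diff}, this last regime includes large square lattices, so planarity does not improve the order of the margin.

The separation between the regimes is asymptotic in $d$, and we have not optimized the constants. It is also a collective effect. The entrywise absolute value of $\widehat{\bm\Pi}$ has norm $O(\log^2N)$ on every graph~\cite{srs}. A network with a real unstable eigenvalue at cross-coupling $\eps$ must therefore have $\log^2N\ge1/(C\eps)$. Tests on small motifs will miss these instabilities.

Three questions remain open. In the series--parallel regime, we have the sharp order only for real eigenvalues, and we treat oscillatory ones only for the model \eqref{eq:diff}. We have not classified the classes of bounded treewidth that are not closed under gluing. Finally, all results concern undirected edges, and it would be useful to know the corresponding motifs for the directed couplings of Ref.~\onlinecite{unified}.

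\appendix

\section{Grounding Lemma}
\begin{lem}
\label{lem:ground}
Let $G$ be connected, with positive conductances $c_l$ and $c_n$ on $\widehat G$. Let $G^\circ$ be $G$ with one pendant edge added. There are conductances on $G^\circ$ such that $\|\widehat{\bm\Pi}\|_X\le9\|\bm\Pi^\circ\|_X$ for every $X$.
\end{lem}
\begin{proof}
Define the energy
\begin{equation}
\mathcal E(x)=\sum_lc_l\|\nabla x_l\|^2+\sum_nc_n\|x_n\|^2 .
\end{equation}
Fix a node $o$, and let $h$ be the scalar potential on $\widehat G$ produced by a unit current entering at $o$. It is positive on $G$ by the maximum principle. Attach the pendant edge from $o$ to the ground with conductance $h_o$, and give $l=(n,m)$ conductance $c_lh_nh_m$. The energy of $G^\circ$ is
\begin{equation}
\mathcal E^\circ(u)=\sum_lc_lh_nh_m\|\nabla u_l\|^2+h_o\|u_o\|^2 .
\end{equation}
For scalar $u$, summation by parts gives the ground state identity $\mathcal E(hu)=\mathcal E^\circ(u)$. So $u\mapsto hu$ induces an isometry $T$ from the gradients of $G^\circ$ onto those of $\widehat G$.

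Now let $u$ take values in any real or complex normed space. Put $x=hu$ and $\rho_n=\|x_n\|$. On an edge with $h_n\ge h_m$,
\begin{align}
\|\nabla x_l\|&\le(h_n-h_m)\|u_n\|+h_m\|\nabla u_l\|\nonumber\\
&\le|\nabla\rho_l|+2\sqrt{h_nh_m}\,\|\nabla u_l\| .
\end{align}
The scalar identity gives $\mathcal E(\rho)=\mathcal E^\circ(\|u\|)\le\mathcal E^\circ(u)$. By Minkowski's inequality, $\mathcal E(x)^{1/2}\le3\,\mathcal E^\circ(u)^{1/2}$.

Thus $T$ has a regular extension $\tilde{\bm T}$ with $a=3$, which we may take real. The matrix $\tilde{\bm T}\bm\Pi^\circ$ is a partial isometry onto the gradients of $\widehat G$. Hence $\widehat{\bm\Pi}=\tilde{\bm T}\bm\Pi^\circ\tilde{\bm T}^\top$, and the bound follows.
\end{proof}

\section{Feedback Lemma}
\begin{lem}
\label{lem:feedback}
Let $\dim X\ge2$, and let $\Gamma$ have amplification $\gamma>3$. Then there is a $36/(\gamma-3)$-witness that consists of two networks in parallel, each obtained from one edge by finitely many substitutions of $\Gamma$.
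\end{lem}
\begin{proof}
Put $\eta=12/(\gamma-3)$. Call $(V,J)\in X^2$ \emph{realizable} if a network obtained by substitutions of $\Gamma$ carries a potential with terminal voltage $V$ and a flow of total current $J$ that satisfy \eqref{eq:witness} with $\eps=3\eta$. Since potentials and conductances can be rescaled, $(aV,bJ)$ is then realizable for all $a,b>0$.

Fix a unit vector $z$, and write $|x|$ for the distance from $x$ to the line $\R z$. Let $H(A)$ be the following statement: $(V,V+D+tz)$ is realizable whenever
\begin{equation}
|V|>0,\qquad\|D\|\le\eta|V|,\qquad -A|V|\le t\le A|V| .
\end{equation}
A single edge proves $H(\eta)$. We show that $H(A)$ implies $H(2A)$.

Normalize $|V|=1$, let $t\in[-2A,2A]$, and put $J=V+D+tz$. Choose $V_0\in V+\R z$ of norm one. Choose functionals $\lambda,\mu$ of norm one with $\lambda(z)=0$, $\lambda(V)=1$ and $\mu(z)=1$. The triangle inequality gives
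\begin{equation}
\|x\|\le2|x|+\|\mu(x)z\|\qquad(x\in X).
\end{equation}
Let $f$ attain $\gamma(\Gamma)$, and put $f'=f-\lambda(f)V_0$. Then $\E f'=0$, $\|f'\|\le2$ and $\lambda(f')=0$. The scalar functions $P\lambda(f)$ and $P\mu(f)$ have $L^2(\nu)$ norm at most one. Therefore
\begin{equation}
\E|Pf'|\ge\frac{\gamma-1}2-1=\frac6\eta .
\end{equation}

Set $w=V+\eta Pf'$. On every edge $|w|\ge\lambda(w)=1$, and $\E|w|\ge5$. The set $S=\{|w|\ge3\}$ thus has $\E(|w|1_S)\ge2$. Define
\begin{equation}
\tau=\frac{t\,|w|1_S}{\E(|w|1_S)},
\end{equation}
so that $\E\tau=t$ and $-A|w|\le\tau\le A|w|$. Now let
\begin{align}
v&=w+P(t-\tau)\,z,\\
i&=v+D-\eta f'+\tau z .
\end{align}
Then $v$ is in the range of $P$ with $\E v=V$, and
\begin{equation}
i-J=(P-1)\big(\eta f'+(t-\tau)z\big)
\end{equation}
is in the kernel of $P$. So $v$ and $i$ satisfy Kirchhoff's laws on $\Gamma$ with terminal values $(V,J)$.

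It remains to realize $(v(l),i(l))$ on each edge. Note that $|v|=|w|\ge1$ and $\|D-\eta f'\|\le3\eta$. Outside $S$ we have $\tau=0$, so $\|i-v\|\le3\eta\|v\|$ and a single edge suffices. On $S$ we have $3\eta\le\eta|v|$, so $H(A)$ applies. Substituting these realizations, suitably rescaled, into $\Gamma$ proves $H(2A)$.

Hence $H(A)$ holds for all $A$ and all $z$. Take linearly independent unit vectors $z_1,z_2$, and put $V=z_1+z_2$. Both $(V,V-2z_1)$ and $(V,V-2z_2)$ are realizable. Their currents sum to zero, so their parallel connection is a $3\eta$-witness.
\end{proof}

\section{Amplification Lemma}
\begin{lem}
\label{lem:gadgets}
a) The supremum $\gamma_1$ of the amplification over series--parallel gadgets satisfies $\beta(X)\le C(1+\gamma_1)$.\\
b) The supremum $\gamma_2$ over nested Wheatstone bridges satisfies $C_2(X)\le C\gamma_2$.
\end{lem}
\begin{proof}
a) Let $f_n$ be a finite dyadic martingale with $f_0=0$, and let $g_n$ be its transform by a sequence of signs. Nest equal pairs, in series for a plus sign and in parallel for a minus sign. By \eqref{eq:mart} the transform is $2P-1$. With $b=2\gamma_1+1$, it follows that a martingale bounded by $a$ has a transform of $L^1$ norm at most $ab$. The same holds conditionally on any dyadic atom.

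We pass to $L^2$ by the good-$\lambda$ argument. Stars denote maxima over time of the norm. The quantity $w_n=\|f_{n-1}\|+\|f_n-f_{n-1}\|$ is predictable, and $w^*\le3f^*$. Fix $\lambda>0$ and put $\delta=1/(32b)$. Let $n_1$ and $n_2$ be the first times at which $\|g_n\|$ exceeds $\lambda$ and $2\lambda$. Let $n_3$ be the first time at which $w_{n+1}>\delta\lambda$.

Keep only the differences of $f$ with $n_1<n\le\min(n_2,n_3)$. The resulting martingale is bounded by $2\delta\lambda$. On $\{g^*>2\lambda,\ w^*\le\delta\lambda\}$, its transform ends with norm at least $\lambda/2$. Markov's inequality on each atom where $n_1$ stops gives
\begin{equation}
\Prob(g^*>2\lambda,\ w^*\le\delta\lambda)\le\tfrac18\,\Prob(g^*>\lambda).
\end{equation}
Integration against $\lambda\,d\lambda$ yields $\|g^*\|_2^2\le8\delta^{-2}\|w^*\|_2^2$. Doob's inequality now gives $\beta(X)\le Cb$.

b) Take terminals $a,b$ and inner nodes $u,w$. Give the arms $au,ub,aw,wb$ conductances proportional to $1+t,1-t,1-t,1+t$, and give the bridge $uw$ conductance proportional to $1$. For small $t>0$ all drops are nonzero, so this is a gadget after normalization. The measure $p$ of the bridge is continuous in $t$ and tends to zero with $t$.

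At $t=0$, list the edges in the order above, with the bridge last. The vector $y=\frac12(-1,1,1,-1,0)$ is the sum of the gradient $\frac14(-1,1,1,-1,2)$ and a circulation. So the bridge entry of $\bm\Pi y$ is $1/2$.

Let $\xi_0=(-1,1,1,-1,0)$ and $\xi=(\xi_0-\E\xi_0)/2$. As $t\to0$ we have $\nu^{1/2}\xi\to y/2$. By continuity there is $p_0\in(0,1/4]$ with the following property. For each $p\in(0,p_0]$, some such gadget has bridge measure $p$ and a function $\xi$ with
\begin{equation}
\label{eq:cell}
\E\xi=0,\qquad|\xi|\le1,\qquad P\xi(\mathrm{bridge})\ge\frac1{5\sqrt p}.
\end{equation}

Let $x_1,\dots,x_L$ be nonzero with $\E\|\sum r_jx_j\|^2=1$, so that $\|x_j\|\le1$. Put $Q^2=\sum\|x_j\|^2$ and $p_j=p_0\|x_j\|^2/Q^2$. Start with the gadget for $p_1$, replace each of its arms by the gadget for $p_2$, and continue for $L$ levels. Bridges are never replaced. A $\nu$-random edge is then selected by independent choices $\omega_1,\omega_2,\dots$, read up to the first bridge.

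Write $P_j$ and $\xi_j$ for the objects in \eqref{eq:cell} at level $j$. For given signs $r_j$, put $S_k=\sum_{j\le k}r_j\xi_j(\omega_j)x_j$. Let $A_j$ be the event that no bridge is chosen before level $j$ and that $\|S_k\|\le2$ for all $k<j$. The function
\begin{equation}
f=\sum_j1_{A_j}\,r_j\,\xi_j(\omega_j)\,x_j
\end{equation}
has mean zero and satisfies $\|f\|\le3$. By Lemma~\ref{lem:nest}, $Pf$ is the same sum with $P_j\xi_j$ in place of $\xi_j$.

Now average over the signs as well. The contraction principle gives $\E\|S_L\|^2\le1$. By Doob's inequality, $\Prob(A_j)\ge1-p_0-\frac14\ge\frac12$. If $A_j$ occurs and $\omega_j$ is the bridge, all later terms of $Pf$ vanish. These events are disjoint, and neither they nor the earlier terms depend on $r_j$. Averaging over $r_j$ and using convexity, we obtain
\begin{equation}
\E\|Pf\|\ge\sum_j\Prob(A_j)\,p_j\,\frac{\|x_j\|}{5\sqrt{p_j}}\ge\frac{\sqrt{p_0}}{10}\,Q .
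\end{equation}
Some choice of signs achieves at least this average, so $\gamma_2\ge\sqrt{p_0}\,Q/30$. The supremum of $Q$ is $C_2(X)$.
\end{proof}

\end{document}
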